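# SHORT PROOFS OF THE COHEN–D'ALES THEOREMS ON NONLINEAR APPROXIMATION OF RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random function on $[0,1]$ made of independent copies of a second-order stationary process, separated by Poisson jumps. Cohen and d'Ales proved that its $N$ largest wavelet terms approximate it with mean square error $O(N^{-\alpha})$, provided that the autocorrelation of the pieces is $C^\alpha$ and that the compactly supported wavelets have enough vanishing moments. Under smoothness assumptions, they also proved that neither linear methods nor the $N$ largest Fourier terms improve on the order $N^{-1}$. We give short, self-contained proofs of these three results. The upper bound follows from one selection rule and one use of Bessel's inequality. Both lower bounds follow from a single lemma, proved by displacing a jump. They need no smoothness, only a positive jump intensity and a positive variance, and the Fourier bound extends to all uniformly bounded orthonormal bases.

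**Key words.** nonlinear approximation, piecewise stationary process, wavelet bases, Fourier series, Karhunen–Loève basis

**AMS subject classifications.** 41A25, 42C40, 42A10, 60G12

## 1. Introduction.

An orthonormal basis $\{e_k\}_{k\ge0}$ of $L^2[0,1]$ offers two ways of describing a function $f$ by $N$ terms. The linear way retains the same $N$ indices for every $f$. The nonlinear way retains $N$ coefficients of largest modulus. The resulting sum $\mathcal A_Nf$ satisfies

$$\|f-\mathcal A_Nf\|_2^2=\min_{|F|\le N}\ \sum_{k\notin F}|\langle f,e_k\rangle|^2. \tag{1.1}$$

DeVore (1998) surveys the deterministic theory. For a random function $s$, the quantity of interest is

$$\varepsilon(N)=E\big(\|s-\mathcal A_Ns\|_2^2\big). \tag{1.2}$$

Cohen and d'Ales (1997) studied this error for piecewise stationary processes, a model for the lines of an image that we recall in section 3. Their main theorem says that the jumps do not affect the wavelet rate. If the autocorrelation $r$ of the pieces is $C^\alpha$, and the wavelets are orthogonal to the polynomials of degree less than $\alpha$, then $\varepsilon(N)\le CN^{-\alpha}$. Two companion theorems give lower bounds of order $N^{-1}$. The first concerns linear approximation and assumes $\alpha>3/2$. The second concerns nonlinear trigonometric approximation and assumes that $r$ is twice differentiable, with $r(0)>r(1)$.

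Their proof of the main theorem fixes a finest scale and keeps the wavelets located near a limited number of jumps. It estimates the other coefficients individually, and treats the event of too many jumps by a Poisson tail bound. We let the finest scale depend on the number of jumps, so that there is no exceptional event. We then bound the discarded coefficients near the jumps all at once, by the energy of $s$ on a small set.

The larger saving is in the lower bounds, which were proved by two unrelated methods. The linear bound used the spectrum of the exponential kernel, a wavelet estimate for the singular values of a remainder, and a perturbation theorem of Ky Fan. The Fourier bound used integration by parts and the Borel–Cantelli lemma. We replace both arguments by one observation: displacing a jump changes $s$ by a narrow bump, which neither method can capture. This also removes the smoothness assumptions, including the differentiability that Cohen and d'Ales considered hard to avoid.

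Several ingredients have earlier sources.

- Separating the wavelets that meet a jump from the others is the idea of Cohen and d'Ales, and we retain it. It is also standard for deterministic piecewise Hölder functions; see Mallat (2009, Chapter 9), and Adcock, Brugiapaglia, and King-Roskamp (2022, Theorem 2.5) for a precise rate. Those results assume a regularity of the paths that the hypothesis on $r$ does not provide.
- A finest scale inversely proportional to the number of jumps appears in Aziznejad and Fageot (2022). They treat compound Poisson processes in the Haar basis, using the law of the smallest gap between jumps. No information on the gaps is needed here.
- Differences of nearby step functions are the usual tool for bounding Kolmogorov widths from below; see Ettinger, Sarig, and Yomdin (2008) and Ohlberger and Rave (2016). Worst-case lower bounds for $N$-term approximation of step functions in uniformly bounded systems are due to Kashin (2002). Our estimate (3.5) is a form of the uncertainty principle of Donoho and Stark (1989).

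None of these results is used below. Section 2 treats linear wavelet approximation in the absence of jumps. Section 3 introduces the jumps and proves the displacement lemma and the linear lower bound. Section 4 contains the main theorem and the Fourier lower bound. Theorems 1 to 4 are numbered like their counterparts in Cohen and d'Ales (1997). The proof of the main result, Theorem 3, uses only Theorem 1 and the definition of the model.

## 2. Linear approximation.

Let $X(t)$, $t\in[0,1]$, be a jointly measurable, real or complex process that is stationary of the second order:

$$E(X(t))=M,\qquad E\big(X(t)\overline{X(u)}\big)=r(t-u). \tag{2.1}$$

Its variance is $\sigma^2=r(0)-|M|^2$. For $\alpha>0$, we say that $r$ is $C^\alpha$ at the origin if there are a constant $B$ and a polynomial $P$ of degree less than $\alpha$ such that

$$|r(t)-P(t)|\le B|t|^\alpha,\qquad |t|\le1. \tag{2.2}$$

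Since $r$ is bounded, it is enough that (2.2) hold near $0$. It therefore follows from the assumption of Cohen and d'Ales that $r$ is $C^\alpha$ on $[-1,1]$.

By a wavelet basis we mean an orthonormal basis of $L^2[0,1]$ of the following form, such as that of Cohen, Daubechies, and Vial (1993). For some $j_0\ge0$, the first $2^{j_0}$ elements are scaling functions, about which we assume nothing. The others are the wavelets $e_k=\psi_{j,l}$, where $k=2^j+l$, $j\ge j_0$, and $0\le l<2^j$. The wavelet $e_k$ has level $j$ and vanishes outside

$$I_k=[2^{-j}(l-c),\,2^{-j}(l+c)]\cap[0,1], \tag{2.3}$$

where $c>0$ is fixed. Thus $|I_k|\le 2c2^{-j}\le4c/k$, and a point lies in at most $\kappa=2c+1$ intervals of any given level.

The mean square error made by keeping the first $n$ coefficients of $X$ is

$$\varepsilon_0(n)=\sum_{k\ge n}E\big(|\langle X,e_k\rangle|^2\big). \tag{2.4}$$

The following estimate goes back to Cohen, Froment, and Istas (1991). We include the usual proof, noting that it needs the vanishing moments only below order $\alpha/2$.

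**THEOREM 1.** *Assume that $r$ is $C^\alpha$ at the origin and that every wavelet is orthogonal to the polynomials of degree less than $\alpha/2$. Then*

$$\varepsilon_0(n)\le Cn^{-\alpha},\qquad n\ge2^{j_0}. \tag{2.5}$$

*Proof.* Each monomial $t^au^b$ of $P(t-u)$ has $a<\alpha/2$ or $b<\alpha/2$. Hence, for $k\ge2^{j_0}$,

$$E\big(|\langle X,e_k\rangle|^2\big)=\iint (r-P)(t-u)\,\overline{e_k(t)}\,e_k(u)\,dt\,du\le B|I_k|^\alpha\|e_k\|_1^2\le B(4c/k)^{\alpha+1},$$

because $\|e_k\|_1^2\le|I_k|$ by the Schwarz inequality. Sum over $k\ge n$. □

## 3. Piecewise stationary processes.

Let $D=\{d_1<\dots<d_L\}$ be a Poisson process of intensity $\mu>0$ on $[0,1]$. Let $X_0,X_1,\dots$ be copies of $X$, independent of each other and of $D$. With $d_0=0$ and $d_{L+1}=1$, the process of Cohen and d'Ales is

$$s(t)=X_i(t),\qquad d_i\le t<d_{i+1},\quad i=0,\dots,L. \tag{3.1}$$

Of the Poisson law we need only two facts. All moments of $L$ are finite. The event $L=1$ has probability $\mu e^{-\mu}$, and on this event $d_1$ is uniformly distributed.

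The next lemma covers any method that chooses its indices from a family $\mathcal F$, possibly after seeing the signal.

**LEMMA.** *Let $\{e_k\}$ be any orthonormal basis of $L^2[0,1]$, and let $\mathcal F$ be a nonempty family of finite sets of indices. Assume that some $K\in L^1[0,1]$ satisfies*

$$\sum_{k\in F}|e_k|^2\le K\quad\text{a.e., for every }F\in\mathcal F. \tag{3.2}$$

*Put $\delta(f)=\inf_{F\in\mathcal F}\sum_{k\notin F}|\langle f,e_k\rangle|^2$. Then*

$$E(\delta(s))\ge\frac{\mu e^{-\mu}\sigma^2}{16\|K\|_1+8}. \tag{3.3}$$

*Proof.* Let $f_x$ be equal to $X_0$ on $[0,x)$ and to $X_1$ on $[x,1]$, and put $\phi(x)=E(\delta(f_x))$. Restricting to the event $L=1$ gives

$$E(\delta(s))\ge\mu e^{-\mu}\int_0^1\phi(x)\,dx. \tag{3.4}$$

Let $h=1/(4\|K\|_1+2)$ and $0\le x\le1-h$. Displacing the jump from $x$ to $x+h$ adds the bump

$$g=f_{x+h}-f_x=(X_0-X_1)\mathbf 1_{[x,x+h)},\qquad E\big(\|g\|_2^2\big)=2\sigma^2h.$$

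For $F,F'\in\mathcal F$, the Schwarz inequality on $[x,x+h)$ and (3.2) give

$$\sum_{k\in F\cup F'}|\langle g,e_k\rangle|^2\le2\|g\|_2^2\int_x^{x+h}K. \tag{3.5}$$

By Parseval's identity and the inequality $|a-b|^2\le2|a|^2+2|b|^2$, it follows that

$$\|g\|_2^2\Big(1-2\int_x^{x+h}K\Big)\le\sum_{k\notin F\cup F'}|\langle g,e_k\rangle|^2\le2\sum_{k\notin F}|\langle f_x,e_k\rangle|^2+2\sum_{k\notin F'}|\langle f_{x+h},e_k\rangle|^2.$$

Take the infimum over $F$ and $F'$, and then the expectation:

$$\sigma^2h\Big(1-2\int_x^{x+h}K\Big)\le\phi(x)+\phi(x+h).$$

Now integrate over $0\le x\le1-h$. The term $\int_x^{x+h}K$ has integral at most $h\|K\|_1$, so that

$$2\int_0^1\phi\ \ge\ \sigma^2h\,\big(1-h-2h\|K\|_1\big)=\frac{\sigma^2h}{2}.$$

With (3.4), this is (3.3). □

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues, counted with multiplicity, of the integral operator with kernel $E(s(t)\overline{s(u)})$. Its eigenfunctions form the Karhunen–Loève basis of $s$.

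**THEOREM 2.** *For every subspace $V\subset L^2[0,1]$ of dimension $N$,*

$$E\big(\operatorname{dist}(s,V)^2\big)\ge\frac{\mu e^{-\mu}\sigma^2}{16N+8}. \tag{3.6}$$

*In particular, if $\sigma>0$, there is $C>0$ such that $\sum_{n\ge N}\lambda_n\ge CN^{-1}$ for all $N\ge1$.*

*Proof.* Choose an orthonormal basis whose first $N$ elements span $V$. Apply the lemma with the single set $F=\{0,\dots,N-1\}$ and with $K=\sum_{k<N}|e_k|^2$, for which $\|K\|_1=N$. When $V$ is spanned by the first $N$ eigenfunctions, the left side of (3.6) equals $\sum_{n\ge N}\lambda_n$. □

*Remark.* The condition $\sigma>0$ is implicit in the original statement. Without it, $s$ is the constant $M$.

## 4. Nonlinear approximation.

We come to the main theorem. Its first part compares the nonlinear error (1.2) for $s$ with the linear error (2.4) for $X$, and requires neither smoothness nor vanishing moments.

**THEOREM 3.** *Let $\{e_k\}$ be a wavelet basis as in section 2. For every $\beta>0$ there is a constant $C_\beta$, depending only on $\beta$, $c$, and $\mu$, such that*

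$$\varepsilon(n+m)\le\varepsilon_0(n)+C_\beta\,r(0)\,m^{-\beta},\qquad n\ge2^{j_0},\ m\ge1. \tag{4.1}$$

*If, moreover, $r$ is $C^\alpha$ at the origin for some $\alpha>0$ and every wavelet is orthogonal to the polynomials of degree less than $\alpha/2$, then*

$$\varepsilon(N)\le CN^{-\alpha},\qquad N\ge1. \tag{4.2}$$

*Proof.* Condition on $D$, and call a wavelet $e_k$ *cut* if $I_k$ meets $D$. Keep $e_0,\dots,e_{n-1}$, together with the cut wavelets of level less than

$$J=\Big\lfloor\frac{m}{\kappa(L+1)}\Big\rfloor.$$

This makes at most $n+\kappa LJ\le n+m$ terms.

A discarded wavelet that is not cut sees a single piece $X_i$, so its coefficient has the same mean square as $\langle X,e_k\rangle$. These wavelets contribute at most $\varepsilon_0(n)$.

A discarded wavelet that is cut has level at least $J$. It therefore vanishes outside the set $U$ of points of $[0,1]$ within distance $2c2^{-J}$ of $D$. By Bessel's inequality, these wavelets contribute at most $\int_U|s|^2$, whose conditional mean is $r(0)|U|$. Hence, by (1.1),

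$$E\big(\|s-\mathcal A_{n+m}s\|_2^2\ \big|\ D\big)\le\varepsilon_0(n)+4c\,r(0)\,L\,2^{-J}. \tag{4.3}$$

Since $x^\beta2^{-\lfloor x\rfloor}$ is bounded for $x>0$, we have $L2^{-J}\le C(L+1)^{1+\beta}m^{-\beta}$, where $C$ depends only on $\beta$ and $c$. Taking expectations in (4.3) proves (4.1).

For (4.2), take $\beta=\alpha$ and $n=m=\lfloor N/2\rfloor$, and use Theorem 1 and the monotonicity of $\varepsilon$. The values $N<2^{j_0+1}$ are covered by $\varepsilon(N)\le r(0)$. □

*Remarks.*

- The jumps do not increase the asymptotic constant either. Under the assumptions of (4.2), the choice $m=\lceil\sqrt N\rceil$, $n=N-m$, $\beta=3\alpha$ in (4.1) gives
$$\limsup_{N\to\infty}N^\alpha\varepsilon(N)\le\limsup_{N\to\infty}N^\alpha\varepsilon_0(N).$$
- The proof of (4.2) applies to any finite random set $D$ that is independent of the pieces and satisfies $E(L^{1+\alpha})<\infty$. The jumps may cluster arbitrarily, and the pieces may depend on each other.

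For the trigonometric system we return to the lemma.

**THEOREM 4.** *Let $\{e_k\}$ be an orthonormal basis of $L^2[0,1]$ with $|e_k|\le b$ a.e. for all $k$. Then*

$$\varepsilon(N)\ge\frac{\mu e^{-\mu}\sigma^2}{16b^2N+8}. \tag{4.4}$$

*In particular, if $\sigma>0$, there is $C>0$ such that the error in the trigonometric system satisfies $\varepsilon(N)\ge CN^{-1}$ for all $N\ge1$.*

*Proof.* Apply the lemma to the family of all sets of at most $N$ indices, with $K=b^2N$. By (1.1), $E(\delta(s))=\varepsilon(N)$. For the trigonometric system, $b=1$. □

*Remarks.*

- If $\sigma=0$, then $r$ is constant. The original hypothesis $r(0)>r(1)$ thus implies $\sigma>0$, and Theorem 4 contains the original statement. Cohen and d'Ales had pointed out that this hypothesis could be relaxed, for twice differentiable $r$, by working on the event $L=1$.
- The original arguments carry some information beyond their statements that the lemma does not recover. Ky Fan's theorem yields an asymptotic equivalent for $\lambda_n$, and the original Fourier argument also applies when there are no jumps. We make no claim that the constants in (3.6) and (4.4) are sharp.
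- When $\sigma>0$ and the assumptions of (4.2) hold with $\alpha>1$, Theorems 2 to 4 together give the conclusion of Cohen and d'Ales. Nonlinear wavelet approximation then converges at a strictly faster rate than every linear method and than nonlinear trigonometric approximation.
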